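# One Inequality for the Loss from Imperfect Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that acts greedily on an approximate value function may perform worse than an optimal agent. Heger (1996) gave four tight bounds on this loss, valid in both expectation-based and minimax-based tasks. They cover value functions and Q-functions, with the error measured by either the maximum norm distance or the Bellman error. The usual proofs need a separate argument for each error measure. We obtain all four bounds from one inequality for the sum of the distances to two fixed points, with no lemma about Bellman errors. Deleting one term of the sum gives Heger's sharper bounds for underestimates.

**Keywords:** Reinforcement Learning, Greedy Policies, Performance Bounds, Minimax Criterion, Contraction Mappings

## 1. Introduction

A reinforcement learning agent typically estimates its future costs and chooses the actions that look cheapest. There are two common ways to judge its estimate. The *maximum norm distance* compares it with the optimal function. The *Bellman error* compares it with the result of one dynamic programming update. If either is small, the agent loses little by trusting the estimate.

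An example shows that neither measure can replace the other. Take one state, two actions with costs 2 and 0, and discount factor 0.9. The optimal Q-values are $(2,0)$. The estimate $(1,1)$ has maximum norm distance 1 and Bellman error 1.9. The estimate $(10,10)$ has maximum norm distance 10 and Bellman error 1. Both allow a greedy agent to choose the expensive action forever and lose 20. In each case the loss is exactly $2/(1-0.9)$ times the smaller error, but the smaller error is a different one.

The two kinds of bound also have different histories. Singh and Yee (1994), sharpening a result of Bertsekas, used the maximum norm distance. Williams and Baird (1993) used the Bellman error. Heger (1996) derived both kinds from abstract assumptions that also hold for the minimax criterion. His main result consists of Theorems 15, 16, 20 and 21 of that paper, including their tightness. Proofs that use only contraction properties, in the tradition of Denardo (1967), are now standard; see (Lagoudakis & Parr, 2002) and (Bertsekas, 2022, Sections 2.1–2.2).

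We show that the two kinds of bound are cases of the same inequality. Consider the length of the detour from the optimal function to the greedy policy's function by way of the estimate. Replacing the estimate by its update shrinks this detour by the discount factor or better. So does replacing it by the optimal function. But moving a point by $\epsilon$ shortens the detour by at most $2\epsilon$. If either replacement is close to the estimate, the detour must therefore have been short, and the detour bounds the loss.

Sections 2 and 3 fix the notation, Section 4 states the results, and Section 5 compares the proof with earlier ones. The appendices contain the proofs. No result of (Heger, 1996) is used.

## 2. Basic Definitions

Let $S$ be a finite set of states, $A(i)$ the finite nonempty set of actions admissible in state $i$, and $0\le\gamma<1$ the discount factor. A *value function* $V$ assigns a real number to each state, and a *Q-function* $Q$ assigns one to each admissible state-action pair. Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm.

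A *stationary policy* $\pi$ selects an action $\pi(i)\in A(i)$ in each state. Put

$$V_Q(i)=\min_{a\in A(i)}Q(i,a),\qquad V_{Q,\pi}(i)=Q(i,\pi(i)).$$

The policy $\pi$ is *greedy for* $Q$ if $V_{Q,\pi}=V_Q$.

We need one elementary observation (cf. Blackwell, 1965). If a map $\varphi$ on bounded functions preserves order and commutes with the addition of constants, then it does not increase supremum distances. To see this, apply $\varphi$ to $z'-\epsilon\le z\le z'+\epsilon$. In particular,

$$\|V_Q-V_{Q'}\|\le\|Q-Q'\|,\qquad \|V_{Q,\pi}-V_{Q',\pi}\|\le\|Q-Q'\|. \tag{1}$$

## 3. Expectation-Based and Minimax-Based Markov Decision Tasks

### 3.1. The Two Criteria

In a Markov decision process (MDP), executing action $a$ in state $i$ produces a random successor $j$ and a random cost $r$. Their joint distribution, given the past, depends only on $(i,a)$. Costs lie in a bounded countable set of nonnegative numbers.

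For a bounded random variable $Z$, define

$$\rho(Z)=E(Z)\qquad\text{or}\qquad \rho(Z)=\sup\{z:P(Z>z)>0\},$$

according to whether the task is expectation-based or minimax-based. Let $\sigma$ be any policy, possibly randomized and history-dependent. Write $I_t$, $a_t$ and $C_t$ for the state, action and cost at time $t$ when $\sigma$ is started in $I_0=i$. Its value function and the optimal value function are

$$V^\sigma(i)=\rho\Big(\sum_{t\ge0}\gamma^tC_t\Big),\qquad V^*(i)=\inf_\sigma V^\sigma(i).$$

### 3.2. Dynamic Programming Operators

Like Littman and Szepesvári (1996), we separate the evaluation of outcomes from the choice of actions. For a value function $V$, let $HV$ be the Q-function

$$HV(i,a)=\rho\big(r+\gamma V(j)\big),$$

where $(j,r)$ is the outcome of executing $a$ in $i$. For stationary $\pi$, the operators and Q-functions of (Heger, 1996) are, under either criterion,

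$$TV=V_{HV},\qquad T^\pi V=V_{HV,\pi},\qquad BQ=HV_Q,\qquad B^\pi Q=HV_{Q,\pi},$$

$$Q^*=HV^*,\qquad Q^\pi=HV^\pi.$$

The policy $\pi$ is *greedy for* $V$ if it is greedy for $HV$. In a deterministic MDP the two criteria give the same operators.

## 4. The Loss from Acting Greedily

To treat value functions and Q-functions together, let

$$(X,X^*,X^\pi,F,F^\pi)\quad\text{stand for}\quad (V,V^*,V^\pi,T,T^\pi)\quad\text{or}\quad(Q,Q^*,Q^\pi,B,B^\pi).$$

From now on $\pi$ is a stationary policy. The two error measures are

$$d_M(X)=\|X-X^*\|,\qquad d_B(X)=\|X-FX\|.$$

### 4.1. Assumptions

Heger's theorems apply to any functions and operators that satisfy his seventeen assumptions. To keep this generality, we use only the following parts of that list, with his numbers in brackets. Appendix A verifies them for both tasks of Section 3.

The first assumption identifies $X^*$ and $X^\pi$ as fixed points of contractions.

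**Assumption 1** [1, 4, 10, 13]. *$F$ and $F^\pi$ are $\gamma$-Lipschitz in the maximum norm, $FX^*=X^*$, and $F^\pi X^\pi=X^\pi$.*

The second says that the two contractions agree at the estimate.

**Assumption 2** [5, 14]. *If $\pi$ is greedy for $X$, then $F^\pi X=FX$.*

The third recovers values from Q-values.

**Assumption 3** [9]. *$V_{Q^*}=V^*$ and $V_{Q^\pi,\pi}=V^\pi$.*

The last two are needed only for underestimates and for tightness, respectively.

**Assumption 4** [3, 6, 12, 15]. *$F$ preserves order, and $X^*\le X^\pi$.*

**Assumption 5** [5, 7, 16]. *In a deterministic MDP, the operators and greedy policies are those of Section 3.2.*

### 4.2. Results for Value Functions and Q-Functions

The first theorem contains the four bounds of Heger's main result.

**THEOREM 1** *Suppose that Assumptions 1–3 hold, and let $d$ be either $d_M$ or $d_B$. Then*

$$\|V^\pi-V^*\|\le\frac{2\gamma}{1-\gamma}\,d(V)\qquad\text{if $\pi$ is greedy for $V$,}$$

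$$\|V^\pi-V^*\|\le\frac{2}{1-\gamma}\,d(Q)\qquad\text{if $\pi$ is greedy for $Q$.}$$

The second contains the bounds of his Theorems 17 and 22 and Corollaries 1–6.

**THEOREM 2** *Suppose that Assumptions 1–4 hold. If $X\le X^*$, the bounds of Theorem 1 hold with 1 in place of 2. A sufficient condition for $X\le X^*$ is $X\le FX$.*

None of these constants can be lowered.

**THEOREM 3** *Suppose that Assumptions 1–5 hold. For every $\gamma\in[0,1)$, each bound of Theorems 1 and 2 is attained in a deterministic MDP with $d(X)>0$. For Theorem 2 the example can be chosen with $X\le FX$.*

The proofs are in Appendix B.

## 5. Conclusions

We have reproved Heger's main result with its original constants, generality and tightness. His proof first compares $d_B$ with distances to fixed points, in both directions (his Theorems 13 and 18), and then runs four chains of estimates.

The shortest earlier route known to us combines two textbook arguments. For a fair comparison we write it, too, for value functions and Q-functions at once. Put

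$$p=\|X^\pi-X\|,\qquad q=\|X-X^*\|,\qquad \ell=\|X^\pi-X^*\|.$$

After showing $\ell\le\gamma(p+q)$, that route divides.

- For $d_B$, one proves the residual lemma for contractions and applies it to each operator. This means deriving and solving $p\le d_B+\gamma p$ and $q\le d_B+\gamma q$. Compare (Sargent & Stachurski, 2024, Proposition 8.2.3).
- For $d_M$, one derives and solves $\ell\le\gamma\ell+2\gamma d_M$; see (Bertsekas & Tsitsiklis, 1996, Proposition 6.1) and (Rawat, 2026, Theorem 9). For Q-functions, the result must then be converted into a bound on $p+q$.

Thus three inequalities are solved, for three different unknowns. Our proof solves one, (B.2). It needs no residual lemma, no comparison of the error measures, and no separate estimates of $p$ and $q$. The two measures enter only as two values of a variable. The proof also explains the constant: it is the number of distances in the sum, which is two in general and one for underestimates.

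Several ingredients are old. The inequality $\ell\le\gamma(p+q)$ and step (B.3) are the opening lines of Heger's proofs of his Theorems 15 and 20. The tight examples are also his (compare Williams & Baird, 1993); we remove an unneeded action and check them in one calculation. What we have not seen elsewhere is the treatment of $p+q$ as a Lipschitz function of the intermediate point, which gives (B.2). For the $d_M$ bound on value functions alone, our argument is a rearrangement of the textbook one and is no shorter. The gain is that the same few lines now prove the whole theorem.

## Appendix A. Proofs of the Assumptions

This appendix is needed only to apply the theorems to the tasks of Section 3. It is the standard verification argument of dynamic programming, written for both criteria at once.

Assumptions 2 and 5 follow directly from the definitions. Both versions of $\rho$ preserve order and satisfy $\rho(b+\lambda Z)=b+\lambda\rho(Z)$ for constants $b$ and $\lambda\ge0$. Hence $H$ preserves order and, by the observation in Section 2, is $\gamma$-Lipschitz. Each of $T,T^\pi,B,B^\pi$ is a composition of $H$ with one of the maps in (1), so it has the same two properties.

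By Banach's theorem (a contraction of a nonempty complete metric space has a unique fixed point), $T$ and $T^\pi$ have fixed points $W$ and $W^\pi$. To identify them, fix a value function $U$, a policy $\sigma$ and a starting state $i$, and put

$$Z_t=\sum_{s<t}\gamma^sC_s+\gamma^tU(I_t).$$

Then $Z_0=U(i)$. Also $Z_t$ converges uniformly to the total discounted cost, so $\rho(Z_t)\to V^\sigma(i)$.

Let $h_t$ be the history up to and including $a_t$. It takes countably many values, and both criteria satisfy $\rho(Z)=\rho(\rho(Z\mid h_t))$. For expectations this is the tower rule. For the worst case it holds because $P(Z>z)>0$ exactly when $P(Z>z\mid h_t=h)>0$ for some history $h$ of positive probability. Now

$$Z_{t+1}=Z_t+\gamma^t\big[C_t+\gamma U(I_{t+1})-U(I_t)\big],$$

and $h_t$ determines $Z_t$, $I_t$ and $a_t$. Therefore

$$\rho(Z_{t+1})=\rho\Big(Z_t+\gamma^t\big[HU(I_t,a_t)-U(I_t)\big]\Big). \tag{A.1}$$

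For $U=W^\pi$ and $\sigma=\pi$, the bracket in (A.1) vanishes, so $V^\pi=W^\pi$. For $U=W$, it is nonnegative under every $\sigma$ and vanishes when $\sigma$ is greedy for $W$. Thus $V^\sigma\ge W$ for all $\sigma$, with equality for some $\sigma$, and so $V^*=W$.

It follows that $V_{Q^*}=TV^*=V^*$ and $V_{Q^\pi,\pi}=T^\pi V^\pi=V^\pi$, which is Assumption 3. Applying $H$ gives $BQ^*=Q^*$ and $B^\pi Q^\pi=Q^\pi$, completing Assumption 1. Finally, $V^*\le V^\pi$ by definition, and applying $H$ gives $Q^*\le Q^\pi$, completing Assumption 4. ■

## Appendix B. Proofs of the Results from Section 4

**Proof of Theorem 1:** Let $\pi$ be greedy for $X$, and define

$$w(U)=\|X^\pi-U\|+\|U-X^*\|.$$

By the triangle inequality, $w$ is smallest at $X^*$. Since $FX=F^\pi X$, passing from $X$ to $FX$ contracts both terms of $w$, by Assumption 1. Thus

$$w(X^*)\le w(FX)\le\gamma\,w(X). \tag{B.1}$$

For $U=X^*$ and $U=FX$ alike, the triangle inequality and (B.1) give

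$$w(X)\le w(U)+2\|X-U\|\le\gamma\,w(X)+2\|X-U\|. \tag{B.2}$$

Hence $w(X)\le 2d(X)/(1-\gamma)$ for both error measures.

For $X=V$, the loss is $w(V^*)$, which is at most $\gamma\,w(V)$ by (B.1). For $X=Q$, Assumption 3, the equality $V_{Q,\pi}=V_Q$, and (1) give

$$\|V^\pi-V^*\|\le\|V_{Q^\pi,\pi}-V_{Q,\pi}\|+\|V_Q-V_{Q^*}\|\le w(Q). \tag{B.3}$$

This proves all four bounds. ■

**Proof of Theorem 2:** Let $X\le X^*$, and repeat the preceding proof with $w(U)=\|X^\pi-U\|$. The first inequality of (B.1) now holds because $FX\le FX^*=X^*\le X^\pi$, and the second holds as before. Since $w$ has only one term, (B.2) holds with 1 in place of 2.

For $X=V$, the loss is still $w(V^*)\le\gamma\,w(V)$. For $X=Q$, we have $V_{Q,\pi}=V_Q\le V^*\le V^\pi$, so the loss is at most $\|V_{Q^\pi,\pi}-V_{Q,\pi}\|\le w(Q)$.

Finally, $X\le FX$ implies $X\le F^nX$ for all $n$, and $\|F^nX-X^*\|\le\gamma^n\|X-X^*\|\to0$. Hence $X\le X^*$. ■

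**Proof of Theorem 3:** We use two MDPs in which $X$ is a pair of numbers.

- For value functions, take two states. In state 1, action 1 stays and action 2 moves to state 2, both at cost 2. State 2 has a single action, which stays at cost 0. Here $T(x,y)=(2+\gamma\min\{x,y\},\ \gamma y)$.
- For Q-functions, take the single state 1, with actions 1 and 2 of costs 2 and 0. Here $B(x,y)=(2+\gamma\min\{x,y\},\ \gamma\min\{x,y\})$.

In both cases $X^*=(2,0)$. Let $X=(c,c)$, so that $FX=(2+\gamma c,\ \gamma c)$. The actions in state 1 tie, so the policy with $\pi(1)=1$ is greedy for $X$. It satisfies $V^\pi(1)=2+\gamma V^\pi(1)$, that is, $V^\pi(1)=2/(1-\gamma)$.

In the first MDP, $V^*(1)=2$ and $V^\pi(2)=V^*(2)=0$, so the loss is $2\gamma/(1-\gamma)$. In the second, $V^*(1)=0$, so the loss is $2/(1-\gamma)$.

The choice $c=1$ gives $d_M(X)=1$, and $c=1/(1-\gamma)$ gives $d_B(X)=1$. These attain the bounds of Theorem 1. The choice $c=0$ gives $X\le FX=X^*$ and $d_M(X)=d_B(X)=2$, which attains the bounds of Theorem 2. ■
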